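# Minimal Data Rates for the Stabilization of Stackelberg Game-Based Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many bits per step the leader of a linear-quadratic Stackelberg game-based system needs in order to stabilize it. The follower sees the state, forecasts the leader's inputs and minimizes its own cost. We assume that the system matrix is invertible, that the follower could stabilize the system, and that its cost has no unobservable mode on the unit circle. A rank condition decides whether any rate is enough. When it holds, we derive two exact thresholds: one for pure strategies when the follower forecasts no disturbance, and one for strategies that use a public lottery. The first can lie far below the bound of the classical data-rate theorem. The second is zero for almost every input matrix of the leader if the follower has one input, a controllable pair and a nonzero state weight. Whenever it is zero and there is no disturbance, one bit for each unstable mode ignored by the follower, sent once, is enough. The proofs treat the backward variable of the follower as a state that the leader can reset by changing forecasts.

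## 1 Introduction

A controller that receives its information through a digital channel can stabilize a linear plant only if the channel is fast enough. The data-rate theorem identifies the threshold as $\sum\log|\mu_i|$, summed over the unstable eigenvalues [4]–[6]. In [7], such thresholds were expressed as invariance entropies. In [8], the rate needed by one subsystem of a network was characterized when the other subsystems are controlled with full information. In [9], the number of transmitted bits was reduced by encoding information in the transmission times. In these works all controllers pursue the same objective.

Game-based control systems (GBCSs) are different, because the lower-level player has an objective of its own. Their controllability was studied in [2] and their stabilizability in [3]. In [1], the stabilization of a two-player discrete-time GBCS was treated as a Stackelberg game, and the reply of the follower was obtained from forward and backward difference equations. The leader in these works transmits real numbers. We know of no earlier result on the data rate it needs.

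Our question comes from the backward equation in [1], which makes the present action of the follower depend on the future inputs of the leader. An input can therefore act on the plant before the bits that describe it have been sent. Suppose that the cost of the follower ignores $\nu$ unstable modes. Under Assumptions 1 and 2 and the rank condition (4.5) below, we prove the following.

1. If the follower forecasts no disturbance, the threshold for pure strategies is the weight of a minimum-weight basis. The candidates come from the ignored modes and from the reciprocals of the follower's closed-loop poles.
2. With a public lottery, only the modes that revisions of forecasts cannot reach have to be paid for. Pure strategies attain the same threshold if the follower's disturbance law has no atoms.
3. When this second threshold is zero, $\nu$ bits in total suffice without disturbances. With disturbances, the least bound on the state and the leader's input at a small rate $r$ is $2^{\Theta(1/r)}$.

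These results are consistent with the data-rate theorem, since the follower is not rate-limited. The follower, however, has no interest in the modes that it ends up stabilizing. Nor is it threatened, as it would be by a closed-loop incentive strategy [10]: the inputs of the leader never depend on what the follower does.

Several tools are borrowed. The lower bounds adapt the volume argument of [5]–[7]. The division into predetermined and jumping variables is that of [11]. The lotteries are mean-preserving splittings in prescribed directions, as in [12]. The set in Lemma 3 is modelled on the blenders of [13].

Section 2 formulates the problem and Section 3 solves the follower's finite-horizon problem. Section 4 states and proves the main results. Section 5 gives examples and Section 6 concludes.

*Notation:* Logarithms are to base 2, and $|\cdot|$ is the Euclidean norm. A matrix is stable if its eigenvalues lie in the open unit disc. The letter $c$ denotes positive constants that depend only on the system and the cost.

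## 2 Problem Formulation

Consider the GBCS of [1] with a bounded disturbance,

$$x_{k+1}=Ax_k+B_1u_k+B_2v_k+w_k,\qquad |x_0|\le1,\quad |w_k|\le1. \tag{2.1}$$

Here $x_k\in\mathbb R^n$, and $u_k\in\mathbb R^{m_1}$ and $v_k\in\mathbb R^{m_2}$ are the inputs of the follower and the leader. The cost of the follower is

$$J_1=\sum_{k=0}^\infty\left(x_k^TQ_1x_k+u_k^TR_{11}u_k+v_k^TR_{12}v_k\right), \tag{2.2}$$

with $Q_1\ge0$, $R_{12}\ge0$ and $R_{11}>0$.

After step $k$, a number $\vartheta_k\in[0,1]$ is drawn in public. The history at time $k$ is
$$\mathcal H_k=(x_0,w_0,\vartheta_0,\dots,w_{k-1},\vartheta_{k-1}).$$
It is known to the follower and to the encoder of the leader, who both observe the states, inputs and draws. A *process* is a sequence whose $k$-th term is a Borel function of $\mathcal H_k$. It is *bounded* if it is bounded uniformly over all times and all histories.

The follower regards all $w_k$ and $\vartheta_k$ as independent. It takes $\vartheta_k$ to be uniform and $w_k$ to have a zero-mean law $\pi$ on the unit ball. The operator $E_k$ integrates out $(w_j,\vartheta_j)$ for $j\ge k$, so it is defined at every history. The case $\pi=\delta_0$ describes a follower who forecasts no disturbance.

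A *strategy* of the leader is a bounded process $v$, announced in advance. It is *pure* if it does not depend on the draws. The *reply* of the follower is the limit of its finite-horizon optimal controls, which exists by Lemma 1. A strategy is *stabilizing* if the resulting process $x$ is bounded. Asymptotic stabilization is treated in Remark 1.

Let $M_N$ be the number of values taken by $(v_0,\dots,v_{N-1})$ over all histories. The *rate* of the strategy is

$$\limsup_{N\to\infty}\frac1N\log M_N .$$

A channel that feeds the leader's actuator must carry at least this rate, including any information conveyed by timing.

The thresholds will be approached by *block codes*. Such a code selects a symbol from a finite set $\Sigma$ at each time $iN$ and has $N$ steps to transmit it. The symbol determines, through a fixed table, the inputs in block $i+1$, that is, at the times $(i+1)N,\dots,(i+2)N-1$. The inputs in block $0$ are zero. The rate is at most $N^{-1}\log|\Sigma|$.

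**Problem 1:** Determine the infimum of the rates of stabilizing strategies, with and without the lottery.

## 3 Finite-Horizon Results

We first compute the reaction of the follower.

**Problem 2:** Given a strategy $v$, minimize the expectation of the sum (2.2) truncated at $k=N$.

Starting from $P_{N+1}=0$ and $\eta_N=0$, define

$$\Gamma_k=R_{11}+B_1^TP_{k+1}B_1,\qquad F_k=A-B_1\Gamma_k^{-1}B_1^TP_{k+1}A,$$

$$P_k=Q_1+A^TP_{k+1}F_k,\qquad \eta_k=P_{k+1}B_2v_k+F_{k+1}^TE_k\eta_{k+1}. \tag{3.1}$$

The next result is the follower's formula from [1], with forecasts in place of known inputs.

**Theorem 1:** The unique rule that minimizes the expected remaining cost in Problem 2 after every history is

$$u_k=-\Gamma_k^{-1}B_1^T(P_{k+1}Ax_k+\eta_k). \tag{3.2}$$

**Proof:** We show by backward induction that the optimal remaining cost is $x_k^TP_kx_k+2x_k^TF_k^T\eta_k$, up to terms that the follower cannot influence. This is clear at $k=N$, where $u_N=0$.

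Suppose it holds at $k+1$, and put $\hat x=Ax_k+B_1u_k$. Since $E_kw_k=0$, the quantity to be minimized at time $k$ is, up to such terms,

$$x_k^TQ_1x_k+u_k^TR_{11}u_k+\hat x^TP_{k+1}\hat x+2\hat x^T\eta_k .$$

As $\Gamma_k>0$, its unique minimizer is (3.2). Substitution gives the claim at $k$. ∎

## 4 Stabilization Results

The following assumptions are in force from now on.

**Assumption 1:** $(A,B_1)$ is stabilizable.

**Assumption 2:** $A$ is invertible, and $(A,Q_1^{1/2})$ has no unobservable eigenvalue on the unit circle.

Let $\mathcal N$ be the unobservable subspace of $(A,Q_1^{1/2})$. We apply the standard regulator theorem [14] to the stabilizable and observable system induced on $\mathbb R^n/\mathcal N$. As $N-k\to\infty$, the matrices $P_k$ converge to a matrix $P\ge0$ with $\ker P=\mathcal N$ and

$$P=Q_1+A^TPF,\qquad F=A-GPA,\qquad G=B_1\Gamma^{-1}B_1^T,\qquad \Gamma=R_{11}+B_1^TPB_1 .$$

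Moreover, $F=A$ on $\mathcal N$, and $F^T$ is stable on $\mathcal N^\perp$. Its eigenvalues $f_1,\dots,f_{n_o}$ on $\mathcal N^\perp$ are the closed-loop poles of the follower. The matrix $F=(I+B_1R_{11}^{-1}B_1^TP)^{-1}A$ is invertible.

The remaining eigenvalues of $F$ are the unobservable eigenvalues of $A$. Let $\mu_1,\dots,\mu_\nu$ be those outside the unit disc, counted with multiplicity. If $\nu=0$, then $v=0$ is stabilizing, so we assume $\nu\ge1$. Choose $L\in\mathbb R^{\nu\times n}$ whose kernel is the stable subspace of $F$, and define $\Lambda$ by $LF=\Lambda L$. On $\mathbb R^\nu\times\mathcal N^\perp$, put

$$\mathcal A=\begin{pmatrix}\Lambda&-LG\\0&F^{-T}\end{pmatrix},\qquad \mathcal B=\begin{pmatrix}LB_2\\-F^{-T}PB_2\end{pmatrix},\qquad \mathcal C=\begin{pmatrix}I&0\end{pmatrix}. \tag{4.1}$$

The eigenvalues of $\mathcal A$ are the $\mu_i$ and the $1/f_j$. All have modulus greater than one.

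Let $X$ be the reachable subspace of $(\mathcal A,\mathcal B)$, and let $q=\dim X\le n$. Unless stated otherwise, $\mathcal A$ and $\mathcal C$ are restricted to $X$. Define

$$Z=X\cap\ker\mathcal C,\qquad W=Z+\mathcal AZ+\dots+\mathcal A^{q-1}Z. \tag{4.2}$$

The subspace $W$ is $\mathcal A$-invariant. Let $\bar{\mathcal A}$ be the induced map on $X/W$.

Choose a real Jordan basis $e_1,\dots,e_q$ of $X$, and let $\lambda_i$ be the eigenvalue attached to $e_i$. We give $X$ the norm that makes this basis orthonormal. The two thresholds are

$$r_{\rm p}=\min\Big\{\sum_{i\in I}\log|\lambda_i| \;:\; (\mathcal Ce_i)_{i\in I}\text{ is a basis of }\mathbb R^\nu\Big\}, \tag{4.3}$$

$$r_{\rm m}=\log|\det\bar{\mathcal A}|, \tag{4.4}$$

with $r_{\rm m}=0$ exactly when $W=X$. The minimum in (4.3) is over a nonempty set if and only if

$$\mathcal CX=\mathbb R^\nu. \tag{4.5}$$

We now state the main results.

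**Theorem 2:** Let Assumptions 1 and 2 hold. If (4.5) fails, no strategy is stabilizing. If (4.5) holds and $\pi=\delta_0$, every stabilizing pure strategy has rate at least $r_{\rm p}$, and for every $r>r_{\rm p}$ there is a stabilizing pure block code of rate at most $r$.

**Theorem 3:** Let Assumptions 1, 2 and (4.5) hold, and let $\pi$ be arbitrary. Every stabilizing strategy has rate at least $r_{\rm m}$, and for every $r>r_{\rm m}$ there is a stabilizing block code of rate at most $r$. If $r_{\rm m}=0$, then $q$ bits per block suffice for every block length $N\ge q$. If $\pi$ has no atoms, these codes can be chosen pure.

Thus a random disturbance without atoms, however small, moves the threshold for pure strategies from $r_{\rm p}$ to $r_{\rm m}$.

To describe the price of a small rate, let $\kappa(r)$ be the infimum of $\sup(|x_k|+|v_k|)$ over all strategies of rate at most $r$. The supremum is over all times and histories.

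**Theorem 4:** Let Assumptions 1, 2 and (4.5) hold, and suppose that $r_{\rm m}=0$.

1. In the system without disturbance, there is a strategy that uses at most $2^\nu$ input sequences, each of finite support, and makes $x_k\to0$ exponentially for every outcome of the draws.
2. In the system with disturbance, $c^{-1}\le r\log\kappa(r)\le c$ for all small $r>0$.
3. Suppose in addition that $\nu=1$ and that the numbers $|\lambda_i|$ with $\mathcal Ce_i\ne0$ are not all equal. Then $r\log\kappa(r)\to r_{\rm p}$ as $r\to0$.

For a follower with one input, the thresholds are particularly simple.

**Corollary 1:** Let Assumption 2 hold, let $m_1=1$, and let $(A,B_1)$ be controllable. Then (4.5) is equivalent to $q\ge\nu$, in which case $r_{\rm p}$ is the sum of the $\nu$ smallest numbers $\log|\lambda_i|$. Moreover, $r_{\rm m}=0$ if $q>\nu$, and $r_{\rm m}=r_{\rm p}$ if $q=\nu$.

If also $Q_1\neq0$, then for almost every $B_2$ condition (4.5) holds, $r_{\rm m}=0$, and $r_{\rm p}$ is the sum of the $\nu$ smallest among

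$$\log|\mu_1|,\dots,\log|\mu_\nu|,\ \log\frac1{|f_1|},\dots,\log\frac1{|f_{n_o}|}.$$

### 4.1 The reply of the follower

**Lemma 1:** As $N\to\infty$, the controls (3.2) converge at every history to

$$u_k=-\Gamma^{-1}B_1^T(PAx_k+\eta_k),\qquad \eta_k=\sum_{j\ge0}(F^T)^jPB_2E_kv_{k+j}. \tag{4.6}$$

**Proof:** By (3.1), the finite-horizon variable $\eta_k$ equals

$$\sum_{j=0}^{N-k}F_{k+1}^T\cdots F_{k+j}^TP_{k+j+1}B_2E_kv_{k+j}.$$

Every $P_l$ has range in $\mathcal N^\perp$, and every $F_l^T$ preserves this subspace. Choose a norm on $\mathcal N^\perp$ in which $F^T$ is a strict contraction. Since $F_l\to F$ as $N-l\to\infty$, all but a bounded number of the factors contract by a fixed ratio. The terms therefore have a geometric majorant independent of $N$, and dominated convergence applies. The states and controls then converge by induction on $k$. ∎

The next lemma removes the follower from the problem.

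**Lemma 2:** A strategy $v$ is stabilizing if and only if there are bounded $X$-valued processes $\xi_k$ and $\rho_k$, the latter a function of $\mathcal H_{k+1}$, such that

$$\xi_{k+1}=\mathcal A\xi_k+\mathcal Bv_k+\rho_k,\qquad \mathcal C\xi_0=Lx_0,\qquad \mathcal C\rho_k=Lw_k,\qquad E_k\rho_k=0. \tag{4.7}$$

In this case $\sup|\xi_k|\le c\sup|v_k|$ and $\sup|x_k|\le c(1+\sup|v_k|)$.

**Proof:** By (2.1) and (4.6),

$$x_{k+1}=Fx_k-G\eta_k+B_2v_k+w_k,\qquad \eta_k=PB_2v_k+F^TE_k\eta_{k+1}. \tag{4.8}$$

*Necessity:* Put $\xi_k=(Lx_k,\eta_k)$ and $\rho_k=\xi_{k+1}-E_k\xi_{k+1}$. Then (4.7) holds in $\mathbb R^\nu\times\mathcal N^\perp$. Since $\xi$ is bounded and $\mathcal A^{-1}$ is stable,

$$\xi_k=-\sum_{j\ge0}\mathcal A^{-j-1}\mathcal BE_kv_{k+j}.$$

This shows that $\xi_k\in X$ and gives the bound on $\xi$.

*Sufficiency:* The second component of $\xi$ is a bounded solution of the backward equation in (4.8). By iteration it equals $\eta$. The first component then has the same recursion and initial value as $Lx_k$, so $Lx_k$ is bounded. The component of $x_k$ in the stable subspace of $F$ is bounded by (4.8). ∎

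We call $\rho_k$ the *revision*. It must match the disturbance and have mean zero, but its component along $Z$ is otherwise free.

Since $L$ is onto, the equation $\mathcal C\xi_0=Lx_0$ forces (4.5). This proves the first assertion of Theorem 2.

From now on (4.5) holds, $S:\mathbb R^\nu\to X$ is a right inverse of $\mathcal C$, and $T=\mathcal A^N$. By reachability, for $N\ge q$ the $N$ inputs of one block can contribute any prescribed vector of $X$ to the value of $\xi$ at the end of that block.

### 4.2 Pure strategies

For an index set $I$ of size $\nu$, let $\alpha_I(\tau)$ be the corresponding maximal minor of $\mathcal C\mathcal A^{-\tau}$ in the Jordan basis. Call $\sum_{i\in I}\log|\lambda_i|$ the *weight* of $I$.

Write $\mathcal A=UD$ with $D=\operatorname{diag}(|\lambda_i|)$. The factors commute, and $\|U^{\pm\tau}\|$ grows at most polynomially. By the Cauchy–Binet formula, the row of minors satisfies

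$$\alpha(\tau)=\alpha(0)(\wedge^\nu U)^{-\tau}(\wedge^\nu D)^{-\tau}.$$

The eigenspaces of $\wedge^\nu D$ group the index sets by weight, and $\wedge^\nu U$ preserves them. Hence the part of $\alpha(\tau)$ of weight $\omega$ either vanishes for all $\tau$, or never vanishes and has norm $2^{-\omega\tau}$ up to polynomial factors.

By (4.3), the smallest weight that occurs is $r_{\rm p}$. Its part dominates for large $\tau$ and is nonzero for every $\tau$. Therefore, for all $\tau\ge0$,

$$|\alpha(\tau)|=2^{-r_{\rm p}\tau+O(\log(2+\tau))},\qquad \max_{I\text{ of weight }r_{\rm p}}|\alpha_I(\tau)|\ge|\alpha(\tau)|/c. \tag{4.9}$$

We next construct a set of states that can be kept bounded at a rate close to $r_{\rm p}$, and that can be reached by a small revision made at any earlier time.

**Lemma 3:** Let $r>r_{\rm p}$. For all large $N$ there is a set $\mathcal D\subset X$ with at most $2^{rN}$ elements and the following property. Let $\mathcal K$ be the set of points $p_0$ for which some $d_1,d_2,\ldots\in\mathcal D$ give

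$$p_l=Tp_{l-1}-d_l,\qquad |p_l|\le\tfrac12\qquad(l\ge1).$$

Then for every $a$ with $|a|\le1$ and every $\tau\ge0$, the affine space $a+\mathcal A^\tau Z$ contains a point of $\mathcal K$ within distance $1/(4N)$ of $a$.

**Proof:** Put $\varepsilon=1/(8N)$. We first choose $\mathcal D$ so that for every such $a$ and $\tau$ there are $z\in\mathcal A^\tau Z$ and $d\in\mathcal D$ with

$$|z|\le\varepsilon,\qquad |T(a+z)-d|\le\varepsilon. \tag{4.10}$$

Given $\tau$, take a set $I$ attaining the maximum in (4.9), and let $V_I$ be the span of the $e_i$ with $i\in I$. Let $\Pi$ be the projection onto $V_I$ along $\ker(\mathcal C\mathcal A^{-\tau})=\mathcal A^\tau Z$. By Cramer's rule, its entries are ratios $\pm\alpha_{I'}(\tau)/\alpha_I(\tau)$ or zero. Hence $\|\Pi\|\le c_1$ with $c_1$ independent of $\tau$.

Fix a net of the unit ball with mesh $\varepsilon/(1+c_1)$ and polynomially many points in $N$. For a net point $b$ nearest to $a$, put

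$$y=\Pi(a-b),\qquad z=y-(a-b).$$

Then $z\in\mathcal A^\tau Z$, $|z|\le\varepsilon$, $|y|\le1$ and $T(a+z)=Tb+U^ND^Ny$.

The vector $D^Ny$ lies in the box in $V_I$ with half-sides $|\lambda_i|^N$. This box has a net of mesh $\varepsilon/\|U^N\|$ with $2^{r_{\rm p}N+O(\log N)}$ points $y'$. Let $\mathcal D$ consist of all $Tb+U^Ny'$, as $b$, $y'$ and the set $I$ of weight $r_{\rm p}$ vary. Then (4.10) holds, and $|\mathcal D|\le2^{rN}$ for large $N$.

Now take $N$ so large that $\|T^{-1}\|\le1/2$, and apply (4.10) repeatedly from $a_0=a$. This gives $z_l\in\mathcal A^{\tau+lN}Z$ and $d_{l+1}\in\mathcal D$ such that

$$a_{l+1}=T(a_l+z_l)-d_{l+1},\qquad |z_l|\le\varepsilon,\qquad |a_{l+1}|\le\varepsilon .$$

Put $p_l=a_l+\sum_{j\ge l}T^{l-j}z_j$. Then $p_{l+1}=Tp_l-d_{l+1}$ and $|p_l-a_l|\le2\varepsilon$. In particular $|p_l|\le3\varepsilon<1/2$ for $l\ge1$, so $p_0\in\mathcal K$. Finally, $p_0-a\in\mathcal A^\tau Z$. ∎

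**Proof of Theorem 2.** *Necessity:* For a pure strategy and $\pi=\delta_0$, the condition $E_k\rho_k=0$ says that $\rho_k=0$ when $w_k=0$. Along $w\equiv0$, equation (4.7) gives

$$Lx_0=\mathcal C\mathcal A^{-N}\xi_N-\sum_{k<N}\mathcal C\mathcal A^{-k-1}\mathcal Bv_k .$$

Thus the image of the unit ball under $L$ is covered by $M_N$ translates of the image of a fixed ball under $\mathcal C\mathcal A^{-N}$. The first image has positive volume. By the Cauchy–Binet formula, the second has volume proportional to $|\alpha(N)|$. Now (4.9) gives $\log M_N\ge r_{\rm p}N-O(\log N)$.

*Sufficiency:* Take $N\ge q$, $\mathcal D$ and $\mathcal K$ from Lemma 3. Since (4.7) is linear, we may divide $L$ in (4.7) by a large constant and multiply the resulting $\xi$, $\rho$ and $v$ by that constant afterwards. We may therefore assume that

$$\|\mathcal A^\tau SL\|\le\frac1{4N}\qquad(0\le\tau\le2N).$$

For $i\ge1$, the inputs of block $i$ will contribute $-d_i$ with $d_i\in\mathcal D$, and $d_i$ will be chosen at time $(i-1)N$.

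At a time $k$ with $(i-1)N<k\le iN$, the inputs before time $(i+1)N$ are already fixed. The encoder keeps track of the value $p$ that $\xi_{(i+1)N}$ would take without further revisions. It maintains $p\in\mathcal K$ and $|p|\le1$ by the following rules.

- At $k=0$, apply Lemma 3 with $a=TSLx_0$ and $\tau=N$ to obtain $p$. Set $\xi_0=T^{-1}p$, so that $\mathcal C\xi_0=Lx_0$.
- At $k\ge1$, if $w_{k-1}=0$, set $\rho_{k-1}=0$. Otherwise apply Lemma 3 with $\tau=(i+1)N-k$ and $a=p+\mathcal A^\tau SLw_{k-1}$ to obtain $p'$. Set $\rho_{k-1}=\mathcal A^{-\tau}(p'-p)$ and replace $p$ by $p'$. Then $\mathcal C\rho_{k-1}=Lw_{k-1}$ and $|p'-p|\le1/(2N)$.
- At $k=iN$, after the preceding rule, use $p\in\mathcal K$ to choose $d_{i+1}$ with $Tp-d_{i+1}\in\mathcal K$ and $|Tp-d_{i+1}|\le1/2$. Transmit $d_{i+1}$ and replace $p$ by $Tp-d_{i+1}$.

Between two uses of the last rule there are at most $N$ revisions. Hence $|a|\le1$ and $|p|\le1$ throughout. The set $\mathcal K$ is compact, so lexicographic selection makes all choices Borel.

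The inputs take finitely many values, and $\xi_k$ is recovered from $p$ in at most $2N$ backward steps. Thus $\xi$ is a bounded solution of (4.7), and Lemma 2 completes the proof. ∎

### 4.3 Strategies with a lottery

**Proof of Theorem 3.** *Necessity:* Since $Z\subset W$, the quotient map $X\to X/W$ equals $\Theta\mathcal C$ for some surjective linear map $\Theta$. Writing bars for classes in $X/W$, we obtain from (4.7)

$$\bar\xi_0=\Theta Lx_0,\qquad \bar\xi_{k+1}=\bar{\mathcal A}\bar\xi_k+\bar{\mathcal B}v_k+\Theta Lw_k .$$

Fix $w\equiv0$ and any sequence of draws, and let $x_0$ vary. The possible values of $\bar\xi_0$ fill a set of positive volume. This set is covered by $M_N$ translates of the image of a fixed ball under $\bar{\mathcal A}^{-N}$. Hence $\log M_N\ge r_{\rm m}N-O(1)$.

*Sufficiency:* By (4.2), $W$ has a basis $g_j=\mathcal A^{t_j}z_j$ with $z_j\in Z$ and $0\le t_j<q$. Let $N\ge q$ and put

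$$s=\|SL\|\sum_{t<N}\|\mathcal A^t\|.$$

For large $N$, all singular values of $\bar{\mathcal A}^N$ exceed one. The image under $\bar{\mathcal A}^N$ of the ball of radius $2s$ is then covered by at most $c\,2^{r_{\rm m}N}$ balls of radius $s$. Lift their centres to a set $\mathcal D\subset X$. Every $y$ with $|y|\le2s$ then has a decomposition

$$Ty=d+y'+\sum_ja_jg_j,\qquad d\in\mathcal D,\quad |y'|\le s,\quad |a_j|\le\Delta, \tag{4.11}$$

where $\Delta>0$ does not depend on $y$. We take the first admissible $d$ and take $y'$ orthogonal to $W$. If $W=X$, then (4.11) holds for every $N\ge q$ with $\mathcal D=\{0\}$.

Let the alphabet be

$$\Sigma=\Big\{d+\Delta\sum_j\epsilon_jg_j \;:\; d\in\mathcal D,\ \epsilon_j=\pm1\Big\}.$$

We maintain

$$\xi_{iN}=y_i+b_i+Tb_{i-1},\qquad |y_i|\le2s, \tag{4.12}$$

where $y_0=SLx_0$, $b_{-1}=b_0=0$ and $b_i\in\Sigma$ for $i\ge1$. The symbol $b_i$ is known at time $iN$ and is transmitted during block $i$. The inputs of block $i$ contribute $-T^2b_{i-1}$.

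At time $iN$, decompose $Ty_i$ as in (4.11). For each $j$, at the step $k=(i+1)N-1-t_j$, put

$$\epsilon_j=1\ \text{ if }\ \vartheta_k\le\tfrac12(1+a_j/\Delta),\qquad \epsilon_j=-1\ \text{ otherwise}. \tag{4.13}$$

Then $E_k(\epsilon_j\Delta-a_j)=0$. Let $\rho_k$ be $SLw_k$ plus the sum of the vectors $(\epsilon_j\Delta-a_j)z_j$ belonging to step $k$. This revision satisfies both conditions on $\rho_k$ in (4.7).

By the end of the block, the lotteries have contributed $\sum_j(\epsilon_j\Delta-a_j)g_j$. The disturbances have contributed a vector $y''$ with $|y''|\le s$. Therefore

$$\xi_{(i+1)N}=(y'+y'')+\Big(d+\Delta\sum_j\epsilon_jg_j\Big)+Tb_i ,$$

which is (4.12) at $i+1$. The process $\xi$ is thus bounded, and the code is stabilizing by Lemma 2.

Since $|\Sigma|\le2^q|\mathcal D|$, the rate is at most $r_{\rm m}+O(1/N)$. If $W=X$, then $|\Sigma|\le2^q$.

Finally, if $\pi$ has no atoms, there is a Borel map $\psi$ that sends $\pi$ to the uniform law on $[0,1]$. Use $\psi(w_k)$ instead of $\vartheta_k$ in (4.13). Each term of $\rho_k$ still has mean zero, and the code is now pure. ∎

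**Remark 1:** The same thresholds govern the asymptotic stabilization considered in [1]. The lower bounds used only $w\equiv0$, so they hold in the system without disturbance.

For the upper bounds, replace $w_k$ by $\gamma^kw_k$, with $\gamma<1$ close to one. The variables $\gamma^{-k}\xi_k$ and $\gamma^{-k}v_k$ satisfy equations of the form (4.7) with $\mathcal A/\gamma$ in place of $\mathcal A$. This raises either threshold by at most $\nu\log(1/\gamma)$. The constructions and (4.8) then give $|x_k|+|u_k|+|v_k|=O(\gamma^k)$.

In this case $J_1$ is finite. By Theorem 1, Lemma 1 and Fatou's lemma, the reply (4.6) minimizes $E_0J_1$ itself.

### 4.4 The case of zero rate

**Proof of Theorem 4.** *Part 1.* Since $W=X$, we have $X=\sum_{t=1}^q\mathcal A^{-t}Z$. By (4.5), there are $\nu$ vectors $g_j=\mathcal A^{-t_j}z_j$, with $z_j\in Z$ and $1\le t_j\le q$, whose images $\mathcal Cg_j$ form a basis.

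Write $Lx_0=\sum_ja_j\mathcal Cg_j$, choose $\Delta$ bounding all possible $|a_j|$, and set $\xi_0=\sum_ja_jg_j$. Keep $v_k=0$ for $k<q$. At step $t_j-1$, make the revision $(\epsilon_j\Delta-a_j)z_j$ with the lottery (4.13). Then

$$\xi_q=\Delta\mathcal A^q\sum_j\epsilon_jg_j .$$

The $\nu$ signs therefore determine a finite input sequence that steers $\xi$ to zero. Afterwards $Lx_k=0$ and $x_{k+1}=Fx_k$, so $x_k\to0$ exponentially.

*Part 2.* For the upper bound, use the code of Theorem 3 with $N=\lceil q/r\rceil$. The numbers $s$ and $\Delta$ are at most $c^N$, and the inputs can be chosen with the same bound. Lemma 2 gives $\log\kappa(r)\le c/r$.

For the lower bound, take a stabilizing strategy of rate at most $r<1$, and put $\ell=\lceil1/r\rceil-1$. If every attainable word $(v_0,\dots,v_k)$ had two attainable extensions by $\ell$ further inputs, the rate would be at least $1/\ell>r$. Hence some attainable word has only one such extension.

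Take a history $\mathcal H_k$ that produces this word. Continue it once with $w_k=w$ and once with $w_k=-w$, where $|w|=1$ and $|Lw|=\|L\|$. The two values of $\xi_{k+1}$ differ by a vector $\delta$ with $\mathcal C\delta=2Lw$.

The next $\ell$ inputs are the same in all continuations. By (4.7), the two values of $E_{k+1}\xi_{k+1+\ell}$ thus differ by $\mathcal A^\ell\delta$. It follows that $\|L\|\le\|\mathcal C\mathcal A^{-\ell}\|\sup_j|\xi_j|$. Lemma 2 now gives

$$\kappa(r)\ge\frac1{c\,\|\mathcal C\mathcal A^{-\ell}\|}. \tag{4.14}$$

Since $\mathcal A^{-1}$ is stable, this proves the lower bound.

*Part 3.* For $\nu=1$ we have $\alpha(t)=\mathcal C\mathcal A^{-t}$. Thus (4.9) and (4.14) give $\liminf r\log\kappa(r)\ge r_{\rm p}$.

By hypothesis, $\mathcal C$ has a nonzero part of weight greater than $r_{\rm p}$. The row $\mathcal C\mathcal A^{-t}$ is never parallel to $\mathcal C$ for $t\ge1$, because a left eigenvector of $\mathcal A^{-t}$ has only one weight. As $t\to\infty$, this row concentrates on the weight $r_{\rm p}$. Its angle with the line through $\mathcal C$ is therefore bounded below. Hence its restriction to $Z=\ker\mathcal C$ has norm at least $|\alpha(t)|/c$ for all $t\ge1$.

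For small $\beta>0$, the slabs $|\mathcal C\mathcal A^{-t}z|\le\beta t^{-2}|\alpha(t)|$, $t\ge1$, have total volume smaller than that of the unit ball of $Z$. Choose $z$ in this ball outside all of them, and put $\phi_t=\mathcal C\mathcal A^{-t}z$. By (4.9),

$$\Delta:=\|L\|\sum_{t=1}^N|\phi_t|^{-1}\le2^{r_{\rm p}N+O(\log N)}.$$

Take $N=\lceil1/r\rceil\ge q$, and treat $x_0$ as $w_{-1}$ and $\xi_0$ as $\rho_{-1}$. For $iN\le k<(i+1)N$, put $t=(i+1)N-k$ and include in $\rho_{k-1}$ the term

$$\frac{Lw_{k-1}}{\phi_t}\,\mathcal A^{-t}z .$$

This term has mean zero for $k\ge1$, and $\mathcal C$ maps it to $Lw_{k-1}$. At time $(i+1)N$ these terms add up to $az$, where $|a|\le\Delta$ and $a$ is known one step earlier.

Add $(\epsilon\Delta-a)z$ to $\rho_{(i+1)N-1}$, using the lottery (4.13). Transmit $\epsilon$ at once, and use the next $q$ inputs to steer the component $\epsilon\Delta z$ to zero.

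This strategy has rate at most $1/N$, and $|\xi_k|+|v_k|\le c\Delta$. Lemma 2 gives $\limsup r\log\kappa(r)\le r_{\rm p}$. ∎

### 4.5 A follower with one input

**Proof of Corollary 1.** We first work on the whole space $\mathbb R^\nu\times\mathcal N^\perp$. The pair $(F,B_1)$ is controllable, and hence so is $(\Lambda,LB_1)$. Choose a row $h$ with $h\Lambda^tLB_1=0$ for $0\le t<\nu-1$ and $h\Lambda^{\nu-1}LB_1=1$, and put $\varphi=h\mathcal C$.

By (4.1), $\varphi\mathcal A^t=h\Lambda^t\mathcal C$ for $t<\nu$. The rows $h\Lambda^t$ with $t<\nu$ are independent. Therefore

$$\mathcal C\xi=0\iff\varphi\mathcal A^t\xi=0\quad(0\le t<\nu). \tag{4.15}$$

If $\varphi\mathcal A^t\xi=0$ for all $t$, then $\mathcal C\mathcal A^t\xi=0$ for all $t$. By (4.1), this means that $\xi=(0,\eta)$ with $B_1^T(F^{-T})^t\eta=0$ for all $t$, so $\eta=0$. Thus $(\mathcal A,\varphi)$ is observable.

Consequently, on any invariant subspace $V$ the functionals $\varphi\mathcal A^t$ with $t<\dim V$ form a basis of the dual. By (4.15), $\dim\mathcal CV=\min(\dim V,\nu)$.

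Taking $V=X$ gives the first assertion. Taking $V=\operatorname{span}\{e_i:|\lambda_i|\le\varrho\}$ for each $\varrho$ shows that the greedy algorithm for (4.3) selects the $\nu$ smallest moduli.

If $q=\nu$, then $Z=0$ and $r_{\rm m}=r_{\rm p}$. If $q>\nu$, choose $z\in X$ with $\varphi\mathcal A^tz=0$ for $t<q-1$ and $\varphi\mathcal A^{q-1}z=1$. This vector lies in $Z$ by (4.15) and is cyclic for $X$, so $W=X$.

Finally, $\mathcal A$ is cyclic on the whole space, because it is observable from one output. The map $b\mapsto(Lb,-F^{-T}Pb)$ is onto this space, because $L$ maps $\ker P$ onto $\mathbb R^\nu$. Hence $X$ is the whole space for almost every $B_2$. If $Q_1\ne0$, then $n_o\ge1$, and so $q=\nu+n_o>\nu$. ∎

## 5 Numerical Examples

Let $a>1$, $R_{11}=2$ and

$$A=\begin{pmatrix}1&0\\0&a\end{pmatrix},\quad B_1=\begin{pmatrix}1\\1\end{pmatrix},\quad B_2=\begin{pmatrix}1\\0\end{pmatrix},\quad Q_1=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

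The follower ignores the second state, and the leader does not act on it. We find $P=\operatorname{diag}(2,0)$, $f_1=1/2$, $L=(-1,\,2a-1)$ and

$$u_k=-\frac12\Big(x_{k,1}+\sum_{j\ge0}2^{-j}E_kv_{k+j}\Big),\qquad \mathcal A=\begin{pmatrix}a&-\frac{a-1}2\\0&2\end{pmatrix},\qquad \mathcal B=\begin{pmatrix}-1\\-4\end{pmatrix}.$$

The pair $(\mathcal A,\mathcal B)$ is controllable, so $r_{\rm p}=\min(\log a,1)$ and $r_{\rm m}=0$. However large $a$ is, the threshold for pure strategies is at most one bit per step. A single rate-limited controller acting on the second state would need $\log a$.

Now take $a=5$ and no disturbance. Between times $0$ and $1$, the leader draws a sign $\epsilon$ that equals $1$ with probability $\frac12+\frac1{20}Lx_0$. It applies $v_1=150\epsilon$ and $v_2=-250\epsilon$, and all its other inputs are zero. For $x_0=(0,1)^T$ the trajectory is as follows.

| $k$ | $x_{k,1}$ | $x_{k,2}$ | $u_k$ |
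|---|---|---|---|
| 0 | $0$ | $1$ | $-5.625$ |
| 1 | $-5.625$ | $-0.625$ | $2.8125-12.5\epsilon$ |
| 2 | $-2.8125+137.5\epsilon$ | $-0.3125-12.5\epsilon$ | $1.40625+56.25\epsilon$ |
| 3 | $-1.40625-56.25\epsilon$ | $-0.15625-6.25\epsilon$ | $-x_{3,1}/2$ |

For every $x_0$ in the unit ball and either sign, $Lx_3=0$, and the state halves at each later step. A single bit has stabilized the system.

For exceptional $B_2$, the follower can also raise the rate. With $a=3/2$ and $B_2=(1,3/2)^T$, the vector $\mathcal B=(2,-4)^T$ is an eigenvector of $\mathcal A$ for the eigenvalue $2$. Then $r_{\rm p}=r_{\rm m}=1>\log a$.

## 6 Conclusion

Under Assumptions 1 and 2 and the rank condition (4.5), we have found the minimal data rate of the leader in three settings. It is $r_{\rm p}$ for pure strategies when the follower forecasts no disturbance. It is $r_{\rm m}$ when a public lottery is available, and also for pure strategies when the disturbance law has no atoms. Both thresholds arise because the follower acts on its forecasts, and both rely on its seeing the state exactly.

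The results do not cover a singular system matrix or ignored modes on the unit circle. They also leave open the threshold for pure strategies when the disturbance law has atoms and differs from $\delta_0$.
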